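# Group buying with free riders: self-enforcing subsidies and the speed of unraveling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bundle-discount market of Coviello, Chen and Franceschetti, efficient allocations are stabilized by *rational* transfers, in which a buyer subsidizes only customers of her own vendor. A buyer who refuses to pay is assumed to lose her discount. We ask whether the transfers can deliver this punishment by themselves. We assume that a premium is owed only while its payer obtains the promised price, and that an underpaid buyer withdraws and stops counting toward demand. Under these rules, every efficient allocation has rational and stabilizing transfers such that nobody gains by paying less. The punishment arrives through a chain of withdrawals, which takes $\Theta(M)$ rounds in the worst case in a market with $M$ vendors. If the platform covers a fraction $\varepsilon\ge 1/M$ of the subsidies, then $O(\varepsilon^{-1}\log M\log\log M)$ rounds suffice, whatever the numbers of buyers, product types and thresholds. For $\varepsilon$ between $1/M$ and a small constant, $\Omega(\varepsilon^{-1}\log(8\varepsilon M))$ rounds can be necessary, even with two product types. Given the efficient allocation, both kinds of transfers are computable in polynomial time.

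## 1. Introduction

We study the market introduced by Coviello, Chen and Franceschetti [1]. Each vendor lowers the price of her full bundle once demand for her items is high enough. A buyer who mixes items from several vendors helps all of them reach their thresholds, but receives no discount. Efficiency may require such a buyer to give up a better option, and the buyers who enjoy the discounts must then compensate her. The main theorem of [1] shows that this can be done *rationally*, with each buyer paying only customers of her own vendor.

Why would a buyer actually pay? The stability notion of [1] sends her back to base prices as soon as she reduces her payment. One justification given there is that she could be banned from the discount. Another is that, when subsidies are tight, any reduction breaks the allocation. However, the damage may fall on somebody else. An unpaid buyer can be indispensable to one of her vendors and dispensable to another. A sponsor at the second vendor then keeps both her money and her discount (Section 12).

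The damage can also spread. Buyers who lose their discount stop paying, the buyers they supported withdraw, and further discounts are lost. The course of this unraveling depends on who pays whom. We therefore ask: *can rational transfers always be arranged so that the unraveling returns to the buyer who started it, and how many rounds does this take?* The number of rounds matters because a punishment that arrives after the deal has closed deters nobody.

**Summary of results.** Section 2 defines the unraveling. Nobody is banned from a discount, a premium lapses when its payer's price rises, and withdrawn buyers no longer count toward thresholds. Transfers are *self-enforcing* if no buyer gains by withholding all or part of them, alone or together with others. We do not consider deviations that increase a transfer.

In Section 3 we show that every efficient allocation has rational, stabilizing and self-enforcing transfers, with no outside money (Theorem 1). This strengthens the existence theorem of [1]. When each vendor has one threshold, the transfers are also fair in the sense of [1]. With two thresholds, fairness and self-enforcement can be incompatible.

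The unraveling in Theorem 1 takes at most $M+1$ rounds. In Section 4 we show that $O(\varepsilon^{-1}\log M\log\log M)$ rounds suffice if the platform pays a fraction $\varepsilon\ge1/M$ of each subsidy (Theorem 2). The obstacle is that a discount may survive many withdrawals before it fails, so the unraveling is not a search in a fixed graph.

Section 5 gives a lower bound with two product types and one threshold per vendor (Theorem 3). It shows that the number of rounds in Theorem 1 is optimal up to a constant factor. It also shows that Theorem 2 is optimal up to a factor $O(\log\log M)$ for $\varepsilon$ between $M^{-1/2}$ and a small constant.

**Related work.** The closest work is [1], which builds on the single-product market of Lu and Boutilier [2]. With one product our question is easy, as one round suffices (Section 6).

Refundable contributions to threshold public goods were studied by Bagnoli and Lipman [3] and Tabarrok [4]. Our lapsing rule is a local form of this idea, since each premium depends only on its payer's own price. Binding side payments need not produce efficiency [5], and connection games with unconditional payments may have no pure equilibrium [6]. Harks and Peis [7] show that, for non-increasing marginal costs, matroid structure is what guarantees an equilibrium in such games. Those games allow arbitrary changes of payments, so their results and ours are incomparable. Enforcement by contagion appears in repeated games, in work of Kandori [8] and of Jackson, Rodriguez-Barraquer and Tan [9]. We know of no earlier result on self-enforcing rational transfers or on their speed.

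The proof of Theorem 2 extracts an expanding set by an extremal choice. This device comes from the sublinear expanders of Komlós and Szemerédi [10], and our potential resembles that of Tomon's $\alpha$-maximal graphs [11]. The resulting growth estimate is analogous to those of Seymour [12] and of Bringmann, Fischer, Haeupler and Latypov [13] for directed graphs. We adapt these ideas to arbitrary monotone failure rules.

## 2. The model

We first recall the market of [1]. There are $N$ buyers, $c$ product types and a set $\mathcal S$ of $M$ vendors, including a null vendor that stands for not buying. An allocation $\mu$ assigns to each buyer a choice in $\mathcal S^c$, that is, a vendor for each type. Buyers have nonnegative valuations over choices, and utility is valuation minus price. Buying nothing gives utility zero.

Each item has a base price. Each vendor posts an increasing sequence of threshold vectors, with decreasing prices for the bundle of all $c$ items. The *bundle buyers* of $s$, who purchase everything from $s$, pay the price of the largest threshold that the demand vector of $s$ meets in every coordinate. If no threshold is met, they pay base prices, as all other buyers do. An allocation is *social welfare maximizing* (SWM) if it maximizes the sum $SW(\mu)$ of the utilities $u_b(\mu)$. From now on, $\mu$ is a fixed SWM allocation.

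**Surplus.** Let $u_b^*$ be the best utility that $b$ can obtain at base prices. Her surplus is $\sigma_b=u_b(\mu)-u_b^*$. Only a bundle buyer with a discount can have positive surplus, and her surplus is at most that discount.

Let $\mathcal P(s)$ be the set of bundle buyers of $s$ with positive surplus. Let $H$ be the set of buyers with negative surplus, and let $H_s\subseteq H$ contain those who purchase at least one item from $s$. The *need* of $q\in H$ is $w_q=-\sigma_q$. We write $w(Q)=\sum_{q\in Q}w_q$, and similarly for other weights. The total need is $T=w(H)$.

**Transfers.** Buyer $b$ pays $t_{b\to q}\ge0$ to buyer $q$, for a total premium $\Delta p_b=\sum_q t_{b\to q}$. We also allow the platform to offer $q\in H$ a *grant* $g_q\in[0,w_q]$. The setting of [1] is $g=0$. Transfers are

- *rational* if $t_{b\to q}>0$ implies $b\in\mathcal P(s)$ and $q\in H_s$ for some $s$;
- *stabilizing* if $\Delta p_b\le\sigma_b$ for every payer $b$, and $g_q+\sum_bt_{b\to q}\ge w_q$ for every $q\in H$;
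- *fair* if, within each $\mathcal P(s)$, premiums are proportional to surpluses.

**Unraveling.** Suppose that some payers reduce some of their transfers. The market then goes through rounds with two steps each.

1. Every $q\in H$ whose grant and remaining transfers total less than $w_q$ withdraws.
2. Each vendor recomputes her bundle price from the remaining demand. If it exceeds the price under $\mu$ by $x>0$, then the premiums of her bundle buyers *lapse*, and those with $\sigma_b<x$ withdraw. The vendor repeats this until her price settles.

A buyer who withdraws obtains $u_b^*$ outside the deal and is no longer counted in any demand vector. This reflects the limited sign-up period assumed in [1]. A buyer withdraws only when staying would give her less than $u_b^*$.

If each vendor has one threshold, lapsing needs no separate agreement, because a payer who has lost her discount prefers withdrawing to paying a premium. With several thresholds, we take lapsing as a term of the transfer.

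**Definition 1.** Transfers are *self-enforcing within $r$ rounds* if, whenever some payers reduce some of their transfers, each such payer $b$ has utility at most $u_b(\mu)-\Delta p_b$ after round $r$.

**Losses.** Fix $Q\subseteq H$ and a vendor $s$. For $x\ge0$, let $\phi(x)$ be the increase in the bundle price of $s$ when we remove $Q$ and all bundle buyers $b$ of $s$ with $\max(\sigma_b,0)<x$. This function is nondecreasing and takes finitely many values. Hence $0,\phi(0),\phi(\phi(0)),\ldots$ reaches its least fixed point, which we denote by $\delta_s(Q)$. Define the *loss* at $s$ and the set of *failing* vendors by
$$
L_s(Q)=\sum_{b\in\mathcal P(s)}\min\{\sigma_b,\delta_s(Q)\},
\qquad
F(Q)=\{s:L_s(Q)>0\}.
$$
The function $L_s$ is nondecreasing in $Q$, depends only on $Q\cap H_s$, and vanishes on the empty set. Efficiency enters our existence proofs only through the following inequality, proved in Section 7.

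**Lemma 1.** For every $Q\subseteq H$, we have $w(Q)\le\sum_sL_s(Q)$. In particular, $F(\{q\})\ne\emptyset$ for every $q\in H$.

**Group transfers.** A *pattern* is a family $R=(R_s)_{s\in\mathcal S}$ with $R_s\subseteq H_s$. It records whom each group $\mathcal P(s)$ pays. The cascade started by $q\in H$ is
$$
Z_1^R(q)=\{q\},\qquad
Z_{i+1}^R(q)=Z_i^R(q)\ \cup\bigcup_{s\in F(Z_i^R(q))}R_s .
$$
These sets grow with $i$ and with $R$. The set of failing vendors is initially nonempty and grows strictly until it stops changing. The cascade therefore reaches its limit $Z_\infty^R(q)$ by index $M+1$.

*Group transfers* are numbers $x_{sq}\ge0$ for $q\in H_s$, where $x_{sq}$ is the total paid by $\mathcal P(s)$ to $q$. Their pattern is given by $R_s=\{q:x_{sq}>0\}$.

**Lemma 2.** Let $x$ be group transfers with pattern $R$. Suppose that $g_q+\sum_sx_{sq}=w_q$ for every $q\in H$, and that
$$
\sum_{q'}x_{sq'}\le L_s\big(Z_r^R(q)\big)\qquad\text{for all }s\text{ and all }q\in R_s. \tag{1}
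$$
Then $x$ can be divided, in polynomial time, into rational and stabilizing transfers that are self-enforcing within $r$ rounds. These transfers are fair if each vendor has one threshold.

The proof is in Section 8. Since only positive transfers carry the cascade, we also need a version of the supply–demand theorem that uses every edge. It is proved in Section 9.

**Lemma 3.** Consider a bipartite graph between a nonempty set $K$ of buyers with needs $a_q>0$ and a set of vendors with budgets $\pi_s>0$. Let $\Gamma(Q)$ be the set of neighbors of $Q\subseteq K$. Suppose that $a(Q)\le\pi(\Gamma(Q))$ for all $Q\subseteq K$, with strict inequality whenever $\emptyset\ne Q\ne K$. Then one can compute in polynomial time a flow $x$, positive on every edge, with $\sum_sx_{sq}=a_q$ for all $q$ and $\sum_qx_{sq}\le\pi_s$ for all $s$.

## 3. Existence of self-enforcing transfers

Our first result states that efficiency is sufficient for self-enforcement.

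**Theorem 1.** For every market and every SWM allocation, there exist rational and stabilizing transfers, with no grants, that are self-enforcing within $M+1$ rounds. Given the allocation, they can be computed in polynomial time. They are fair if each vendor has one threshold.

We split the market into parts that finance themselves, and within which one withdrawal causes all the others.

Call a pair $(K,U)$, with $K\subseteq H$ and $U\subseteq\mathcal S$, a *system* if
$$
w(Q)\le\sum_{s\in U}L_s(Q)\qquad\text{for all }Q\subseteq K.
$$
A *solution* of the system consists of group transfers from $U$ to $K$ that give each $q\in K$ exactly $w_q$ and satisfy (1) with $r=\infty$. Suppose that several systems have disjoint buyer sets and disjoint vendor sets. Then their solutions can be combined, because enlarging a pattern only enlarges its cascades.

**Proof of Theorem 1.** By Lemma 1, $(H,\mathcal S)$ is a system. By Lemma 2, it suffices to show that every system $(K,U)$ has a solution. We use induction on $|K|$, the case $K=\emptyset$ being trivial. Write $F_U(Q)=F(Q)\cap U$.

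Start from the partition of $K$ into singletons. As long as two blocks $A,A'$ satisfy $F_U(A)\cap F_U(A')\ne\emptyset$, merge them.

Suppose that at least two blocks remain. For each block $A$, the pair $(A,F_U(A))$ is a system, since the other vendors in $U$ have zero loss on subsets of $A$. These systems have disjoint vendor sets, so we solve them by induction and combine the solutions.

Suppose now that $K$ is the only block. Replace $U$ by $F_U(K)$, which leaves a system. Let $R_s=K\cap H_s$ for $s\in U$, and $R_s=\emptyset$ otherwise. We claim that
$$
Z_\infty^R(q)=K\qquad\text{for every }q\in K. \tag{2}
$$
Let $Z=Z_\infty^R(q)$. We show, in the order of the merges, that $Z$ contains every block that it meets. This is clear for singletons. Let $A$ and $A'$ be merged because of $s\in F_U(A)\cap F_U(A')$, and say that $Z$ meets $A$. Then $A\subseteq Z$, so $s\in F(Z)$ and $R_s\subseteq Z$. Since $L_s(A')>0$, the set $R_s$ meets $A'$. Hence $A'\subseteq Z$ as well, which proves (2).

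Give each $s\in U$ the budget $\pi_s=L_s(K)>0$, and join $s$ to the buyers in $R_s$. For every $Q\subseteq K$,
$$
w(Q)\le\sum_{s\in U}L_s(Q)\le\pi(\Gamma(Q)).
$$
If $w(Q)<\pi(\Gamma(Q))$ for every nonempty proper subset $Q$, then Lemma 3 gives group transfers with pattern exactly $R$. By (2), they are a solution.

Otherwise, take a nonempty proper subset $Q$ with $w(Q)=\pi(\Gamma(Q))$. The pair $(Q,\Gamma(Q))$ is a system, because the other vendors in $U$ have no customers in $Q$. Moreover, for every $Q'\subseteq K\setminus Q$,
$$
w(Q)+w(Q')\le\sum_{s\in U}L_s(Q\cup Q')\le\pi(\Gamma(Q))+\sum_{s\in U\setminus\Gamma(Q)}L_s(Q').
$$
Cancelling $w(Q)=\pi(\Gamma(Q))$ shows that $(K\setminus Q,\,U\setminus\Gamma(Q))$ is also a system. We solve both by induction and combine the solutions.

The recursion visits fewer than $2N$ systems, and each loss can be evaluated in polynomial time. To find a set $Q$ with equality, consider each ordered pair $q,q'$ of distinct buyers in $K$, and minimize $\pi(\Gamma(Q))-w(Q)$ subject to $q\in Q$ and $q'\notin Q$. This is a minimum cut problem. ∎

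## 4. Computation of transfers that are enforced quickly

Theorem 1 may rely on a cascade that visits the vendors one at a time. A small grant removes the need for such long cascades.

**Theorem 2.** Let $0<\varepsilon<1$ and $\Lambda=2M/\varepsilon$. For every market and every SWM allocation, with grants $g_q=\varepsilon w_q$, there exist rational and stabilizing transfers that are self-enforcing within
$$
r\le\frac4\varepsilon\,\ln\Lambda\,\log_2\log_2\Lambda+5
$$
rounds. For $\varepsilon\ge1/M$, this is $O(\varepsilon^{-1}\log M\log\log M)$. Given the allocation, the transfers can be computed in polynomial time. They are fair if each vendor has one threshold.

For $K\subseteq H$, define the pattern $R^K$ by $R^K_s=K\cap H_s$ for $s\in F(K)$, and $R^K_s=\emptyset$ otherwise. The next lemma finds, inside a given set of buyers, a subset that unravels quickly and has a ratio of budget to need that is not much larger. It is proved in Section 10.

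**Lemma 4.** Let $\emptyset\ne Q\subseteq H$ and $U\subseteq\mathcal S$ satisfy $F(\{q\})\cap U\ne\emptyset$ for all $q\in Q$. Let $\Lambda\ge2$, and let positive weights $m_s$ satisfy $m(U)\le\Lambda m_s$ for all $s\in U$. Let $\alpha>0$, and let $k$ be an integer with $(1+\alpha)^k>\log_2\Lambda$. Then there is a nonempty $K\subseteq Q$ such that
$$
\frac{m(F(K)\cap U)}{w(K)}\le\Lambda^\alpha\,\frac{m(U)}{w(Q)}
\qquad\text{and}\qquad
Z_{2k+2}^{R^K}(q)=K\ \text{ for all }q\in K.
$$

To prove Theorem 2, set
$$
\alpha=\frac{\varepsilon}{2\ln\Lambda},\qquad
k=\big\lfloor\alpha^{-1}\log_2\log_2\Lambda\big\rfloor+1,\qquad r=2k+3.
$$
Then $r$ obeys the stated bound. Since $\alpha<1$, we have $(1+\alpha)^k\ge2^{\alpha k}>\log_2\Lambda$.

### 4.1 Step 1: who pays whom

Call a pattern $R$ *valid* if $s\in F(Z_{r-1}^R(q))$ whenever $q\in R_s$. Start from $R_s=H_s$ for all $s$. While some pair $(s,q)$ violates validity, delete $q$ from $R_s$. After at most $MN$ deletions we obtain a valid pattern $R$.

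This pattern contains every valid pattern $R'$. Indeed, as long as the current pattern contains $R'$, its cascades contain those of $R'$, so no pair of $R'$ is deleted.

For each $s$ with $R_s\neq\emptyset$, define the budget
$$
\pi_s=\min_{q\in R_s}L_s\big(Z_r^R(q)\big).
$$
For $q\in R_s$, validity gives $s\in F(Z_{r-1}^R(q))$, and hence $R_s\subseteq Z_r^R(q)$. Therefore
$$
\pi_s>0\qquad\text{and}\qquad\pi_s\ge L_s(R_s). \tag{3}
$$

### 4.2 Step 2: how much is paid

Let $\Gamma(Q)=\{s:R_s\cap Q\ne\emptyset\}$. We claim that
$$
(1-\varepsilon)\,w(Q)<\pi(\Gamma(Q))\qquad\text{for every nonempty }Q\subseteq H. \tag{4}
$$
Suppose that $Q$ violates (4), and let $U=\Gamma(Q)$. For each $q\in Q$, the pattern $R^{\{q\}}$ is valid, so $F(\{q\})\subseteq U$. The set $F(\{q\})$ is nonempty by Lemma 1. For $s\in U$, put
$$
m_s=\pi_s+\frac{\varepsilon\,w(Q)}{2M}.
$$
Then $m(U)\le(1-\varepsilon/2)\,w(Q)\le\Lambda m_s$ for every $s\in U$. Take the set $K$ given by Lemma 4. Since $\Lambda^\alpha=e^{\varepsilon/2}$,
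$$
m(F(K)\cap U)\le e^{\varepsilon/2}(1-\varepsilon/2)\,w(K)<w(K). \tag{5}
$$

The second conclusion of Lemma 4 shows that $R^K$ is valid, so it is contained in $R$. Thus every $s\in F(K)$ satisfies $\emptyset\ne K\cap H_s\subseteq R_s$. It follows that $s\in U$ and, by (3), that $L_s(K)\le L_s(R_s)\le m_s$. Lemma 1 now gives
$$
w(K)\le\sum_{s\in F(K)}L_s(K)\le m(F(K)\cap U),
$$
which contradicts (5). This proves (4).

By (4) and Lemma 3, we can compute group transfers with pattern exactly $R$ that respect the budgets and give each $q\in H$ the amount $(1-\varepsilon)w_q$. They satisfy (1) by the definition of $\pi$. Lemma 2 completes the proof of Theorem 2. ∎

The set $K$ is used only in the analysis, and the algorithm does not have to find it.

## 5. A lower bound on the number of rounds

We use the following fact. There is a constant $\gamma\in(0,1/10]$ such that, for every even $n\ge4$, some simple cubic graph on $n$ vertices has at least $\gamma|A|$ edges leaving each vertex set $A$ with $|A|\le n/2$. For large $n$ this follows from Bollobás [14]. The finitely many other cases are covered by taking connected cubic graphs and decreasing $\gamma$.

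**Theorem 3.** Let $1/M\le\varepsilon\le\gamma/8$. There is a market with at most $M$ vendors, two product types, one threshold per vendor and a unique SWM allocation, with the following property. If rational and stabilizing transfers with total grant at most $\varepsilon T$ are self-enforcing within $r$ rounds, then
$$
r>\frac{\gamma}{16\,\varepsilon}\log_2(8\varepsilon M).
$$

Taking $\varepsilon=1/M$ and recalling Theorem 1, we obtain the following.

**Corollary 1.** Without grants, the number of rounds needed for rational and stabilizing transfers to be self-enforcing is $\Theta(M)$ in the worst case.

**The market.** Let $\ell=\lfloor\gamma/(8\varepsilon)\rfloor$ and $n=2\lfloor M/(3\ell)\rfloor$. Then $\ell\ge\gamma/(16\varepsilon)$. Also $M/(3\ell)\ge26\varepsilon M$, so $n\ge50\varepsilon M\ge50$.

Take a cubic graph on $n$ vertices as above, and replace each edge by a path with $\ell$ edges. Call the resulting graph $G$, and call the $n$ original vertices *branch vertices*. The vendors are the vertices of $G$, a *hub* $z$ and the null vendor. Their number is $3n\ell/2-n/2+2\le M$.

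Put $T=3n\ell/2+\gamma n$. The discount $d_s$ on the bundle of $s$ is $3/2+2\gamma/3$ at a branch vertex, $1$ at any other vertex of $G$, and $T+1$ at the hub. Every item has base price $B=1+\sum_sd_s$. Each buyer has one *designated* choice and values all other choices at zero:

- each non-null vendor $s$ has a *loyal buyer*, who values $(s,s)$ at $2B$;
- each edge $uv$ of $G$, oriented arbitrarily, has an *edge buyer*, who values $(u,v)$ at $2B-1$;
- each branch vertex $v$ has a *spoke buyer*, who values $(z,v)$ at $2B-\gamma$.

Let $\mu$ give every buyer her designated choice. The threshold of each vertex of $G$ is its demand vector under $\mu$. The threshold of the hub is $(1+n/2,\,1)$. Thus a vertex of $G$ needs all of its customers, while the hub needs its loyal buyer and half of the spoke buyers.

**Lemma 5.** The allocation $\mu$ is the unique SWM allocation.

The proof is in Section 11.

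**Proof of Theorem 3.** Every buyer has $u_b^*=0$. The loyal buyer of $s$ has surplus $d_s$, edge buyers need $1$, and spoke buyers need $\gamma$. The total need is therefore $T$.

The loyal buyers of the vertices of $G$ have total surplus $3n\ell/2+2\gamma n/3=T-\gamma n/3$. The grants total at most $\varepsilon T\le1.6\,\varepsilon n\ell\le\gamma n/5$. Hence the loyal buyer of the hub makes a positive transfer. By rationality, its recipient is the spoke buyer of some branch vertex $v$.

Let her withhold this transfer. As long as the hub keeps its discount, the unraveling advances by at most one edge of $G$ per round, since the loyal buyer of a vertex pays only customers of that vertex. Until the hub fails, all spoke buyers who withdraw in the first $r$ rounds therefore belong to branch vertices within distance $r$ of $v$. There are at most $3\cdot2^{r/\ell}$ such vertices.

The withholding is profitable unless more than $n/2$ spoke buyers withdraw. Self-enforcement thus requires $3\cdot2^{r/\ell}>n/2$, which gives
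$$
r>\ell\log_2(n/6)\ge\frac{\gamma}{16\,\varepsilon}\log_2(8\varepsilon M).\qquad∎
$$

## 6. Discussion

Long cascades are forced only when rationality is combined with mixed purchases. Without rationality, two rounds suffice. Let $\mathcal P(s)$ pay every $q\in H$ the amount $w_qL_s(H)/\sum_{s'}L_{s'}(H)$. By Lemma 1, the group pays at most $L_s(H)$, and any withdrawal makes all of $H$ withdraw in the next round.

With one product type, one round suffices. Each $q\in H_s$ is then a bundle buyer of $s$, and her withdrawal raises the price by Lemma 1. All of $H_s$ withdraws in the same round, so $L_s(\{q\})=L_s(H_s)\ge w(H_s)$. Lemma 2 applies with $x_{sq}=w_q$.

Apart from the fairness statements, Theorems 1 and 2 do not use the threshold form of the prices. Their proofs apply to any bundle price that is nonincreasing in the demand vector. Also, the grant in Theorem 2 is unnecessary if efficiency holds with a margin, in the sense that $w(Q)\le(1-\varepsilon)\sum_sL_s(Q)$ for all $Q$. In that case, one runs Section 4 with the needs $w/(1-\varepsilon)$.

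We leave three questions open. The first is whether the factor $\log\log M$ in Theorem 2 is necessary. The second is whether Theorem 1 survives when withdrawn buyers' later purchases count toward thresholds, which makes losses non-monotone. The third concerns a buyer who may raise some transfers while reducing others. Some of our transfers are small and serve only to carry the cascade, so such a buyer might replace them cheaply. We do not know whether rational transfers can always resist these deviations too.

## 7. Proof of Lemma 1

Let $Q'$ consist of $Q$ and, for every vendor $s$, the bundle buyers $b$ of $s$ with $\max(\sigma_b,0)<\delta_s(Q)$. Obtain $\mu'$ from $\mu$ by moving each member of $Q'$ to her best choice at base prices. Their new purchases can only lower prices. Since $\delta_s(Q)$ is a fixed point of $\phi$, the bundle price of $s$ under $\mu'$ exceeds that under $\mu$ by at most $\delta_s(Q)$.

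Each member $b$ of $Q'$ obtains at least $u_b^*$. Hence the buyers in $Q$ gain at least $w(Q)$ in total, and each $b\in\mathcal P(s)$ loses at most $\min\{\sigma_b,\delta_s(Q)\}$.

No other buyer loses. Such a buyer has nonpositive surplus, and either belongs to $Q'$, or is not a bundle buyer, or is a bundle buyer of a vendor with $\delta_s(Q)=0$. Therefore
$$
0\ge SW(\mu')-SW(\mu)\ge w(Q)-\sum_sL_s(Q).\qquad∎
$$

## 8. Proof of Lemma 2

Fix $s$ with $R_s\ne\emptyset$. Let $\delta_s^*=\min_{q\in R_s}\delta_s(Z_r^R(q))$, and let $\lambda_b=\min\{\sigma_b,\delta_s^*\}$ for $b\in\mathcal P(s)$. Condition (1) gives $0<\sum_qx_{sq}\le\lambda(\mathcal P(s))$. Put
$$
t_{b\to q}=x_{sq}\,\frac{\lambda_b}{\lambda(\mathcal P(s))}.
$$
Then $\Delta p_b\le\lambda_b\le\sigma_b$, so the transfers are rational and stabilizing. If $s$ has one threshold, then $\delta_s^*$ is its entire discount. In that case $\lambda_b=\sigma_b$, which gives fairness.

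Now let some payers reduce their transfers. Let $Y_i$ be the set of buyers in $H$ whose grant and remaining transfers fall short of their need at the start of round $i$, and let $Y_0=\emptyset$. By induction, the price increase at $s$ after round $i$ is $\delta_s(Y_i)$. Indeed, step 2 iterates the map $\phi$ associated with $Y_i$, starting from $\delta_s(Y_{i-1})$, and this starting point lies between $0$ and the least fixed point.

Suppose that $b\in\mathcal P(s)$ reduced her transfer to $q$. Needs were met exactly, so $q\in Y_1$. For the same reason, $R_{s'}\subseteq Y_{i+1}$ whenever $s'\in F(Y_i)$. Hence $Y_r\supseteq Z_r^R(q)$, and $\delta_s(Y_r)\ge\delta_s^*>0$. After round $r$, buyer $b$ owes no premium, and her utility is
$$
u_b(\mu)-\min\{\sigma_b,\delta_s(Y_r)\}\le u_b(\mu)-\lambda_b\le u_b(\mu)-\Delta p_b.\qquad∎
$$

## 9. Proof of Lemma 3

Gale's supply–demand theorem [15] states that nonnegative needs can be met within nonnegative budgets if and only if $a(Q)\le\pi(\Gamma(Q))$ for all $Q\subseteq K$.

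Let $E$ be the edge set. Let $\kappa>0$ be the smallest of the needs, the budgets, and the slacks $\pi(\Gamma(Q))-a(Q)$ of nonempty proper subsets. It can be computed by minimum cuts, as in Section 3. Place $\kappa/|E|$ on every edge, and subtract these amounts from the needs and budgets, which remain nonnegative.

The inequality for a nonempty proper subset still holds, since its right side falls by at most $\kappa$. For $Q=K$, both sides fall by exactly $\kappa$. A maximum flow therefore supplies the remaining needs. ∎

## 10. Proof of Lemma 4

Write $f(A)=m(F(A)\cap U)$. Every nonempty $A\subseteq Q$ satisfies $m(U)/\Lambda\le f(A)\le m(U)$. Choose a nonempty $K\subseteq Q$ that minimizes $f(K)^{1+\alpha}/w(K)$. Comparing $K$ with $Q$ gives
$$
\frac{f(K)}{w(K)}\le\left(\frac{m(U)}{f(K)}\right)^{\alpha}\frac{m(U)}{w(Q)}\le\Lambda^\alpha\,\frac{m(U)}{w(Q)},
$$
which is the first conclusion. Comparing $K$ with its subsets gives
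$$
\frac{w(A)}{w(K)}\le\left(\frac{f(A)}{f(K)}\right)^{1+\alpha}\qquad\text{for all }A\subseteq K. \tag{6}
$$

Fix $q\in K$. Let $Z_i=Z_i^{R^K}(q)\subseteq K$ and $y_i=f(Z_i)/f(K)$, so that $y_1\ge1/\Lambda$. If $s\in F(Z_i)$, then all customers of $s$ in $K$ belong to $Z_{i+1}$, so $s\notin F(K\setminus Z_{i+1})$. Hence
$$
f(K\setminus Z_{i+1})\le(1-y_i)\,f(K). \tag{7}
$$
Apply (6) to $Z_{i+1}$ and to its complement in $K$, and add the two inequalities. By (7),
$$
1\le y_{i+1}^{1+\alpha}+(1-y_i)^{1+\alpha}.
$$
Since $y^{1+\alpha}\le y$ on $[0,1]$, this implies both
$$
y_{i+1}\ge y_i^{1/(1+\alpha)}
\qquad\text{and}\qquad
1-y_{i+1}\le(1-y_i)^{1+\alpha}.
$$
Using the first inequality $k$ times gives $y_{k+1}\ge\Lambda^{-1/(1+\alpha)^k}\ge1/2$. Using the second $k$ more times gives
$$
1-y_{2k+1}\le2^{-(1+\alpha)^k}<1/\Lambda .
$$
Each vendor in $F(K)\cap U$ accounts for at least a fraction $1/\Lambda$ of $f(K)$, so $y_{2k+1}=1$. By (7), $f(K\setminus Z_{2k+2})=0$, and therefore $Z_{2k+2}=K$. ∎

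## 11. Proof of Lemma 5

We have $SW(\mu)=\sum_sd_s-T>0$. Consider an allocation $\nu\ne\mu$. A buyer who purchases anything other than her designated choice has utility at most $-B$, which makes $SW(\nu)$ negative. We may thus assume that each buyer either takes her designated choice or is *absent*, meaning that she buys nothing.

If the loyal buyer of the hub gets no discount, then $SW(\nu)-SW(\mu)\le T-d_z<0$. Otherwise, at most $n/2$ spoke buyers are absent.

Let $A$ be the set of vertices of $G$ whose loyal buyers get no discount. It is nonempty because $\nu\ne\mu$. Let $j$ be the number of branch vertices in $A$, and let $\partial$ be the number of edges of $G$ leaving $A$. An absent edge buyer has both endpoints in $A$, and an absent spoke buyer has her branch vertex in $A$. The number of edges inside $A$ is $\frac12\sum_{v\in A}\deg v-\frac12\partial$. The discounts lost at $A$ total $\frac12\sum_{v\in A}\deg v+\frac23\gamma j$. Therefore
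$$
SW(\nu)-SW(\mu)\le-\frac{\partial}{2}-\frac{2\gamma j}{3}+\gamma\min\{j,n/2\}.
$$
If $j=0$, the right side is negative because $G$ is connected. If $j>0$, expansion gives $\partial\ge\gamma\min\{j,n-j\}$. Both for $j\le n/2$ and for $j>n/2$, the right side is then at most $-\gamma j/6<0$. ∎

## 12. Rationality and fairness are not sufficient for self-enforcement

Neither example below uses grants.

**The choice of recipients matters.** Let $c=2$, with all base prices equal to $10$. Vendor $s$ offers a discount of $3$ at threshold $(3,1)$, and vendor $s'$ offers a discount of $5$ at threshold $(1,2)$. Buyer $b$ values $(s,s)$ at $20$, buyer $b'$ values $(s',s')$ at $20$, and buyers $q_1,q_2$ value $(s,s')$ at $18$. All other valuations are zero. In the unique SWM allocation everybody buys, and the surpluses are $3,5,-2,-2$.

The transfers $t_{b\to q_1}=t_{b'\to q_1}=1$ and $t_{b'\to q_2}=2$ are rational, fair and stabilizing, and they overpay nobody. If $b'$ stops paying $q_1$, then $s$ fails. However, $q_2$ stays, so $b'$ keeps her discount and gains $1$. In contrast, the transfers $t_{b\to q_1}=t_{b'\to q_2}=2$ are self-enforcing within two rounds.

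This market also shows that lapsing cannot be dropped from Theorem 1. Buyer $b'$ must pay something. If the transfers of $b$ were irrevocable, then $b'$ could always withhold one of her transfers and keep her discount.

**Fairness can be impossible with two thresholds.** Let $c=1$, with one non-null vendor whose price is $12$, $5$ and $3$ at demands $1$, $2$ and $3$. Three buyers have valuations $12$, $6$ and $0$. In the unique SWM allocation all of them buy, with surpluses $9,3,-3$. Fair and stabilizing transfers charge the first buyer at least $9/4$. If she pays nothing, her price rises by at most $2$, so no such transfers are self-enforcing.

## References

[1] L. Coviello, Y. Chen and M. Franceschetti. Group buying with bundle discounts: computing efficient, stable and fair solutions. arXiv:1506.00682, 2015.

[2] T. Lu and C. Boutilier. Matching models for preference-sensitive group purchasing. *ACM Conference on Electronic Commerce*, 2012.

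[3] M. Bagnoli and B. L. Lipman. Provision of public goods: fully implementing the core through private contributions. *Review of Economic Studies* 56, 1989.

[4] A. Tabarrok. The private provision of public goods via dominant assurance contracts. *Public Choice* 96, 1998.

[5] M. O. Jackson and S. Wilkie. Endogenous games and mechanisms: side payments among players. *Review of Economic Studies* 72, 2005.

[6] E. Anshelevich, A. Dasgupta, É. Tardos and T. Wexler. Near-optimal network design with selfish agents. *Theory of Computing* 4, 2008.

[7] T. Harks and B. Peis. Resource buying games. arXiv:1204.4111, 2012.

[8] M. Kandori. Social norms and community enforcement. *Review of Economic Studies* 59, 1992.

[9] M. O. Jackson, T. Rodriguez-Barraquer and X. Tan. Social capital and social quilts: network patterns of favor exchange. *American Economic Review* 102, 2012.

[10] J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combinatorics, Probability and Computing* 5, 1996.

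[11] I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*, 2024.

[12] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[13] K. Bringmann, N. Fischer, B. Haeupler and R. Latypov. Near-optimal directed low-diameter decompositions. arXiv:2502.05687, 2025.

[14] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 1988.

[15] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1957.
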